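\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\G{\Gamma}
\def\ug{\underline{g}}
\def\og{\overline{g}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{Zero-sum switching games with free loops: balanced solutions and the limits of the double penalization scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
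\maketitle

\begin{abstract}
We study systems of reflected backward SDEs with jumps and interconnected bilateral obstacles, which arise in zero-sum switching games, without the non free loop property. The switching costs are non-negative It\^o processes. The generator is Lipschitz and each of its components involves only its own martingale integrand. Such a system can have infinitely many solutions. We prove that for each $\alpha\in(0,1)$ exactly one of them satisfies an additional pointwise balance condition, and that the scheme which penalizes the two obstacles at rates $n$ and $m$ converges to it when $n,m\to\infty$ and $n/(n+m)\to\alpha$. In the game, $\alpha$ is the relative reaction speed of the players. If neither player has a free loop of her own and the usual monotonicity conditions hold, the cluster points of the scheme form a continuous monotone path from the minimal solution to the maximal one. For costs which are only continuous, convergence can fail even when $n=m$.
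\end{abstract}

\section{Introduction}

In a zero-sum switching game, a maximizer and a minimizer act on a system by choosing modes $i\in A^1$ and $j\in A^2$. The first pays $\ug_{ik}$ to move from $i$ to $k$, and the second pays $\og_{jl}$ to move from $j$ to $l$. The Isaacs equation of the game is a system of variational inequalities with interconnected bilateral obstacles. Its viscosity solutions were studied by Ishii and Koike \cite{IK}, Tang and Hou \cite{TH}, Djehiche, Hamad\`ene and Morlais \cite{DHM} and, in the jump-diffusion model, by Hamad\`ene and Zhao \cite{HZ}, whose paper is our starting point. The probabilistic counterpart, considered in \cite{HT,DHMZ,HMM}, is the following system of reflected backward SDEs (BSDEs for short): for every $p=(i,j)\in\G:=A^1\times A^2$,
\begin{equation}\label{R}
\left\{\begin{array}{l}
\displaystyle Y^p_t=\xi^p+\int_t^Tf^p(s,Y_s,Z^p_s)\,ds+\int_t^Td(K^{+,p}_s-K^{-,p}_s)-\int_t^TZ^p_s\,dM_s;\\[3mm]
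L^p_t(Y_t)\le Y^p_t\le U^p_t(Y_t),\quad t\le T;\\[1mm]
\displaystyle\int_0^T(Y^p_t-L^p_t(Y_t))\,dK^{+,p}_t=\int_0^T(U^p_t(Y_t)-Y^p_t)\,dK^{-,p}_t=0,
\end{array}\right.
\end{equation}
where $M$ stands for the Brownian and Poisson noises and
\[
L^{ij}_t(y)=\max_{k\ne i}\,(y^{kj}-\ug_{ik}(t)),\qquad U^{ij}_t(y)=\min_{l\ne j}\,(y^{il}+\og_{jl}(t)).
\]
Solutions are usually constructed from the double penalization scheme
\begin{equation}\label{pen}
\begin{split}
Y^{n,m,p}_t=\xi^p+\int_t^T\Big\{&f^p(s,Y^{n,m}_s,Z^{n,m,p}_s)+n\big(L^p_s(Y^{n,m}_s)-Y^{n,m,p}_s\big)^+\\
&-m\big(Y^{n,m,p}_s-U^p_s(Y^{n,m}_s)\big)^+\Big\}ds-\int_t^TZ^{n,m,p}_s\,dM_s
\end{split}
\end{equation}
by sending the two parameters to infinity one after the other.

The uniqueness results of \cite{DHM,DHMZ,HZ}, like those of \cite{HM} for cyclic switching, rest on the \emph{non free loop property}: the payments of the two players must not cancel along any loop of switches. This excludes the simplest game, in which all switches have the same cost, because the loop $(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,1)$ is then free. Hu and Tang \cite{HT} do not assume this property. They prove existence for Brownian noise, a bounded generator and constant costs satisfying strict triangle inequalities, and leave uniqueness open. In fact uniqueness fails (Example \ref{ex}), so that (\ref{R}) alone does not determine the value of the game. Our objective is to find the missing condition.

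We assume that the costs are non-negative It\^o processes, that $f$ is Lipschitz, that $\xi$ is compatible with the obstacles and that the data are square integrable; see (H1)--(H3) below. The results are the following.

\begin{itemize}
\item[(a)] For each $\alpha\in(0,1)$, system (\ref{R}) has exactly one \emph{$\alpha$-balanced} solution $Y^\alpha$ (Definition \ref{bal}). Moreover $Y^{n,m}\to Y^\alpha$ when $n,m\to\infty$ and $n/(n+m)\to\alpha$ (Theorem \ref{main}). This requires no condition on loops, no triangle inequality, no monotonicity of $f$ and no Markov structure.
\item[(b)] If neither player has a free loop of her own, convergence also holds for $\alpha\in\{0,1\}$, and the cluster points of the scheme form the continuous path $(Y^\alpha)_{\alpha\in[0,1]}$. If in addition $f$ satisfies the usual monotonicity conditions, this path is non-decreasing and joins the minimal solution of (\ref{R}) to the maximal one (Theorem \ref{ends}).
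\item[(c)] If $f$ does not depend on $(y,z)$, then $Y^\alpha_0$ is the limit value of the game in which the players can switch at the jumps of two fast Poisson clocks whose rates are in the ratio $\alpha:(1-\alpha)$ (Proposition \ref{game}). In the Markovian case, with $\mathcal C^{1,2}$ costs and a monotone generator, $Y^\alpha$ gives a possibly discontinuous viscosity solution of both the min-max and the max-min non-local systems (Theorem \ref{pde}).
\end{itemize}
Our regularity assumption on the costs is stronger than the continuity assumed in \cite{DHM,HZ}. Once free loops are allowed, continuity is not enough: the sequence $Y^{n,n}$ may then diverge (Proposition \ref{counter}).

The scheme increases in $n$ and decreases in $m$ at best, so monotone convergence is not available along a ray. Its limit can be discontinuous in the state variable, which also rules out the usual argument by comparison of semicontinuous solutions. We work instead with the upper and lower limits of the processes $Y^{n,m}$ themselves. When $f$ does not depend on $(y,z)$, these are semimartingales whose drifts satisfy, almost everywhere, two finite-dimensional inequalities which can be compared. This is a probabilistic form of the half-relaxed limits of Barles and Perthame \cite{BP}, combined with the perturbed test functions of Evans \cite{Ev}. General generators are then reached by a damped Picard iteration, in the spirit of Krasnoselskii--Mann averaging, whose Ces\`aro means converge uniformly in $(n,m)$.

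Several other ingredients have precedents. Uniform bounds on the penalty terms were obtained in \cite{HT,DHMZ} under triangle inequalities and for generators bounded in $(y,z)$. Penalized BSDEs were interpreted through Poisson intervention times in \cite{LW} for one-player switching and in \cite{LS} for Dynkin games. Zero-sum games with one revision clock per player, without switching costs, are studied in \cite{GLRT}. The operator in our balance condition is that of a biased random-turn game on a directed graph, see \cite{LLPSU,PSSW}. For one player, non-uniqueness caused by zero loops is discussed in \cite{Al}, and monotonicity conditions on the generator are removed in \cite{HMN}. To our knowledge, neither the balance condition nor the convergence of (\ref{pen}) along rays in the presence of free loops has been obtained before.

Section 2 contains the assumptions, the definition of balanced solutions and an example. Uniqueness is proved in Section 3, and existence and convergence in Section 4. Section 5 deals with the values $\alpha=0,1$, and Section 6 with the game and the non-local variational inequalities. The counterexample for continuous costs is in the Appendix.

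\section{Preliminaries}

Fix $T>0$. Let $(\cF_t)_{t\le T}$ be the augmented filtration of a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure on $[0,T]\times E$, $E=\R^{d'}\setminus\{0\}$. This measure has compensator $dt\,\nu(de)$, with $\int(1\wedge|e|^2)\nu(de)<\infty$, and $\hat N$ is the compensated measure. Put $\mathbb V=\R^d\times L^2(\nu)$. For a $\mathbb V$-valued process $Z=(Z^B,Z^N)$ we write
\[
Z_t\,dM_t=Z^B_t\,dB_t+\int_EZ^N_t(e)\hat N(dt,de).
\]
The sets $A^1,A^2$ are finite, with at least two elements each, and $\Lambda$ is the cardinal of $\G$. We denote Hilbert norms by $|\cdot|$ and the maximum norm of $\R^\G$ by $|\cdot|_\infty$. Inequalities between vectors are componentwise, and ``a.e.'' refers to $dt\otimes d\PP$. We use two spaces:

(i) $\cS^2$, the RCLL adapted processes with $\|Y\|^2_{\cS^2}=\E\sup_t|Y_t|^2<\infty$;

(ii) $\cH^2$, the classes of predictable processes with $\|\varphi\|_\beta^2=\E\int_0^Te^{\beta t}|\varphi_t|^2dt<\infty$. The norms $\|\cdot\|_\beta$, $\beta\ge0$, are equivalent. A progressive process is identified with a predictable one equal to it a.e.

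\medskip
The next three assumptions hold everywhere except in the Appendix.

\medskip\noindent{\bf (H1)} For $p\in\G$, the function $f^p(t,\omega,y,z)$, $(y,z)\in\R^\G\times\mathbb V$, is predictable in $(t,\omega)$, $f^p(\cdot,0,0)\in\cH^2$, and
\[
|f^p(t,y,z)-f^p(t,y',z')|\le C_f(|y-y'|_\infty+|z-z'|).
\]
For $Z\in\mathbb V^\G$ we put $f(t,y,Z)=(f^p(t,y,Z^p))_{p\in\G}$.

\medskip\noindent{\bf (H2)} We have $\ug_{ii}=\og_{jj}=0$. Each cost $g\in\{\ug_{ik},\og_{jl}\}$ is non-negative and is the sum of a square integrable martingale and of $\int_0^\cdot a^g_sds$, with $a^g\in\cH^2$. We put $a=\sum_g|a^g|$.

\medskip\noindent{\bf (H3)} $\xi\in L^2(\cF_T;\R^\G)$ and $\xi\in D_T$, where $D_t=\{y\in\R^\G:L_t(y)\le y\le U_t(y)\}$.

\medskip
The last two are used only when they are explicitly mentioned.

\medskip\noindent{\bf (H4)} Almost surely, for all $t$, each loop made of switches of one and the same player has positive total cost.

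\medskip\noindent{\bf (H5)} Each $f^p$ is non-decreasing in $y^q$ for $q\ne p$, and non-decreasing in the component $z^N\in L^2(\nu)$ of $z$.

\medskip
A \emph{solution} of (\ref{R}) consists of $Y\in\cS^2$, $Z\in\cH^2$ and continuous non-decreasing processes $K^\pm\in\cS^2$ which vanish at $0$. We identify solutions with the same $Y$; they have the same $Z$ and the same $K^+-K^-$. For real $n,m>0$, the Lipschitz BSDE (\ref{pen}) has a unique solution in $\cS^2\times\cH^2$ (see \cite{BBP}). Its penalty term is $\Pi^{n,m}_t=nP_t-mQ_t$, where
\[
P^{ij}_t(y)=\max_{k\in A^1}\,(y^{kj}-y^{ij}-\ug_{ik}(t))\ge0,\qquad
Q^{ij}_t(y)=\max_{l\in A^2}\,(y^{ij}-y^{il}-\og_{jl}(t))\ge0 .
\]
Note that $D_t=\{P_t=Q_t=0\}$ and that
\begin{equation}\label{mp}
p\in\argmax(y-y')\ \Longrightarrow\ \Pi^{n,m,p}_t(y)\le\Pi^{n,m,p}_t(y').
\end{equation}

For $y\in D_t$ and $p=(i,j)$, the \emph{active switches} from $p$ are those leading to the sets
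\[
\cE^+_t(y,p)=\{(k,j):y^{ij}=y^{kj}-\ug_{ik}(t)\},\qquad
\cE^-_t(y,p)=\{(i,l):y^{ij}=y^{il}+\og_{jl}(t)\}.
\]
Both sets contain $p$. For $\alpha\in(0,1)$ and $w\in\R^\G$ we set
\begin{equation}\label{H}
H^{\alpha,p}_t(y,w)=\alpha\max_{q\in\cE^+_t(y,p)}(w^q-w^p)-(1-\alpha)\max_{q\in\cE^-_t(y,p)}(w^p-w^q).
\end{equation}
Inactive switches do not contribute to $P_t$ and $Q_t$ near $y$. Hence
\begin{equation}\label{tan}
H^\alpha_t(y,w)=\Pi_t^{\alpha\lambda,(1-\alpha)\lambda}(y+w/\lambda)\quad\text{for all large }\lambda .
\end{equation}

\begin{defi}\label{bal}
Let $\alpha\in(0,1)$. A solution of (\ref{R}) is \emph{$\alpha$-balanced} if $K^+-K^-=\int_0^\cdot\kappa_sds$ with $\kappa\in\cH^2$ and if, for a.e. $(t,\omega)$, there is $w\in\R^\G$ such that $\kappa_t=H^\alpha_t(Y_t,w)$.
\end{defi}

\begin{exa}\label{ex}
Let $A^1=A^2=\{1,2\}$. Each switch costs $\ug>0$ to the maximizer and $\og>0$ to the minimizer, these being constants. Put $g=\ug\wedge\og$, $f^{ij}=\mathbf 1_{i\neq j}$ and $\xi^{ij}=g\mathbf 1_{i\ne j}$. In the reversed time $s=T-t$, the solution of (\ref{pen}) equals $u(s)$ for $i=j$ and $u(s)+D(s)$ for $i\ne j$, where
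\begin{equation}\label{ode}
u'=n(D-\ug)^+,\qquad (u+D)'=1-m(D-\og)^+,\qquad u(0)=0,\quad D(0)=g.
\end{equation}
If $\ug=\og$, then $D(s)=g+(1-e^{-(n+m)s})/(n+m)$. If $\ug\ne\og$, then $0\le D-g\le1/(n\wedge m)$, so only one penalty acts when $n$ and $m$ are large. Therefore, when $n,m\to\infty$ and $n/(n+m)\to\alpha$,
\begin{equation}\label{three}
u(s)\to s\ \text{ if }\ug<\og,\qquad u(s)\to\alpha s\ \text{ if }\ug=\og,\qquad u(s)\to0\ \text{ if }\ug>\og .
\end{equation}
Suppose $\ug=\og$. For every $\vartheta\in[0,1]$, the choice $u(s)=\vartheta s$, $D=g$ solves (\ref{R}), with $\kappa^{ij}=\vartheta$ for $i=j$ and $\kappa^{ij}=\vartheta-1$ otherwise. Thus uniqueness fails. For $0<\vartheta<1$, the balance condition prescribes the increments of $w$ along the free loop. They add up to zero exactly when $\vartheta/\alpha=(1-\vartheta)/(1-\alpha)$, that is, when $\vartheta=\alpha$.
\end{exa}

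\section{Uniqueness of the balanced solution}

We write $X\in\Sub(b)$ when $X$ is a real RCLL adapted process with $\E\sup_t|X_t|<\infty$, $b$ is progressive with $\E\int_0^T|b_t|dt<\infty$, and $X+\int_0^\cdot b_sds$ is a submartingale. The Tanaka--Meyer formula \cite[Chapter IV]{Pr}, applied to $R=R^+$, shows that
\begin{equation}\label{tanaka}
\int_0^\cdot\mathbf 1_{\{R_{s-}=0\}}\,dR_s\ \text{ is non-decreasing for every semimartingale }R\ge0 .
\end{equation}

\begin{lem}\label{max}
Let $X^k\in\Sub(b^k)$ for $k$ in a finite set, and let $X=\max_kX^k$. Then $X\in\Sub(b)$, where $b_t=\min\{b^k_t:X^k_t=X_t\}$.
\end{lem}
\begin{proof}
We may take the $b^k$ predictable. Let $\pi_t$ be the first index which minimizes $b^k_t$ among those with $X^k_{t-}=X_{t-}$. Then $\pi$ is predictable, $b^\pi=b$ a.e., and
\[
dX=\sum_k\mathbf 1_{\{\pi=k\}}\,dX^k+\sum_k\mathbf 1_{\{\pi=k\}}\,d(X-X^k).
\]
The second sum is non-negative by (\ref{tanaka}). So $X+\int b\,ds$ is the sum of a local martingale and a non-decreasing process. Its supremum is integrable, hence it is a submartingale.
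\end{proof}

For vectors of $\R^\G$, we write
\[
(y,\kappa)\lhd(y',\kappa')\quad\text{if}\quad\kappa^p\le\kappa'^p\ \text{ for at least one }p\in\argmax(y-y').
\]
By (\ref{mp}), $(y,\Pi^{n,m}_t(y))\lhd(y',\Pi^{n,m}_t(y'))$ for all $y,y'$. We also have
\begin{equation}\label{acc}
(y,H^\alpha_t(y,w))\lhd(y',H^\alpha_t(y',w'))\qquad\text{for all }y,y'\in D_t,\ w,w'\in\R^\G .
\end{equation}
Indeed, for large $\lambda$, a maximum point of $y-y'+(w-w')/\lambda$ is a maximum point of $y-y'$, and we can use (\ref{mp}) and (\ref{tan}).

\begin{lem}\label{stab}
There is $\beta_0$, depending only on $C_f$, such that the following holds for $\beta\ge\beta_0$. Let $(Y,Z),(Y',Z')\in\cS^2\times\cH^2$ and $\kappa,\kappa',e\in\cH^2$ satisfy $Y_T=Y_T'$ and
\[
-dY=(f(t,Y,Z)+\kappa+e)dt-Z\,dM,\qquad -dY'=(f(t,Y',Z')+\kappa')dt-Z'dM .
\]
Put $\Delta=Y-Y'$ and $\delta=|\Delta|_\infty$, and assume that $(Y,\kappa)\lhd(Y',\kappa')$ a.e.

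(i) Assume also that $(Y',\kappa')\lhd(Y,\kappa)$ a.e. If $\eta$ is an integrable progressive process such that $2\Delta^pe^p\le\eta$ whenever $|\Delta^p|=\delta$, then $2\|\delta\|^2_\beta\le\E\int_0^Te^{\beta t}\eta_tdt$. In particular $\|\delta\|_\beta\le\|e\|_\beta$.

(ii) Assume instead (H5). Then $\|\,|\Delta^+|_\infty\|_\beta\le\|e^+\|_\beta$.
\end{lem}
\begin{proof}
Put $\zeta=Z-Z'$. By (H1), $2\Delta^p(f^p(t,Y,Z^p)-f^p(t,Y',Z'^p))\le C\delta^2+|\zeta^p|^2$. It\^o's formula then gives
\[
(\Delta^p)^2\in\Sub\big(C\delta^2+2\Delta^p(\kappa^p-\kappa'^p+e^p)\big).
\]
Under the two relations $\lhd$, there is a.e. an index $p$ with $|\Delta^p|=\delta$ and $\Delta^p(\kappa^p-\kappa'^p)\le0$. By Lemma \ref{max}, $\delta^2\in\Sub(C\delta^2+\eta)$. Since $\delta_T=0$, we get $(\beta-C)\|\delta\|_\beta^2\le\E\int e^{\beta t}\eta_tdt$. This proves (i); for the last assertion take $\eta=\delta^2+|e|^2$.

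For (ii), apply the It\^o--Meyer formula to $((\Delta^p)^+)^2$. The compensator of the second order and jump terms dominates $\mathbf 1_{\{\Delta^p>0\}}(|\zeta^{B,p}|^2+|(\zeta^{N,p})^+|^2)dt$. On $\{\Delta^p>0\}$, (H1) and (H5) give
\[
f^p(t,Y,Z^p)-f^p(t,Y',Z'^p)\le C_f\big(|\Delta^+|_\infty+|\zeta^{B,p}|+|(\zeta^{N,p})^+|\big).
\]
Hence $((\Delta^p)^+)^2\in\Sub\big(C|\Delta^+|_\infty^2+2(\Delta^p)^+(\kappa^p-\kappa'^p+e^p)\big)$, and we conclude in the same way.
\end{proof}

Lemma \ref{stab}(i) with $e=0$, together with (\ref{acc}), gives:

\begin{cor}\label{uniq}
For each $\alpha\in(0,1)$, system (\ref{R}) has at most one $\alpha$-balanced solution.
\end{cor}

\section{Approximating schemes and existence}

Changing $Y$ into $-Y$ exchanges the roles of the players. We refer to this as symmetry. We call the generator \emph{frozen} if it is a process $F\in\cH^2$ which does not depend on $(y,z)$.

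\subsection{Uniform estimates}

We recall two standard inequalities. If $-dY=(R+\theta(Y'-Y))dt-Z\,dM$ with $\theta\ge0$ and $R,Y'\in\cH^2$, then It\^o's formula gives
\begin{equation}\label{energy}
\beta\|Y\|_\beta^2+\|Z\|_\beta^2+\theta\big(\|Y\|_\beta^2-\|Y'\|_\beta^2+\|Y-Y'\|_\beta^2\big)\le e^{\beta T}\E|Y_T|^2+2\|Y\|_\beta\|R\|_\beta .
\end{equation}
If moreover $\theta=0$ and $Y_T=0$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
\|Y\|^2_{\cS^2}+\|Z\|_0^2\le C\|Y\|_0\|R\|_0 .
\end{equation}

To bound the penalties without triangle inequalities, we measure the violation of the constraints along paths, with a concave weight. For a sequence $\pi=(i_0,\dots,i_\ell)$ in $A^1$ and $j\in A^2$, define the \emph{gain}
\[
W^{\pi,j}_t(y)=y^{i_\ell j}-y^{i_0j}-\sum_{h=1}^\ell\ug_{i_{h-1}i_h}(t).
\]
Let $V_t(y)$ be the maximum of $0$ and of the numbers $W^{\pi,j}_t(y)/\sqrt\ell$, over all $j$ and all $\pi$ with $\ell\ge1$ and distinct entries. Then $|P_t(y)|_\infty\le V_t(y)\le2|y|_\infty$, and $V_t=0$ on $D_t$.

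\begin{lem}\label{penalty}
There is $c>0$, depending only on $\Lambda$, with the following property. Let $F,Y'\in\cH^2$, $\theta\ge0$, and let $(Y,Z)$ solve
\[
-dY=\big(F+\theta(Y'-Y)+\Pi^{n,m}_t(Y)\big)dt-Z\,dM,\qquad Y_T=\xi .
\]
Put $G=2|F|_\infty+a$, $V=V_\cdot(Y)$ and $V'=V_\cdot(Y')$. Then $V\in\Sub(G-cnV+\theta(V'-V))$ and, for all $\beta\geq0$,
\begin{equation}\label{penest}
c^2n^2\|V\|_\beta^2+cn\theta\big(\|V\|_\beta^2-\|V'\|_\beta^2\big)\le\|G\|_\beta^2 .
\end{equation}
The symmetric statement holds for the minimizer, with $m$ in place of $n$.
\end{lem}
\begin{proof}
Put $p=(i_0,j)$ and $q=(i_\ell,j)$. The process $W^{\pi,j}(Y)$ belongs to $\Sub(b^{\pi,j})$, where
\[
b^{\pi,j}=G+n(P^q-P^p)(Y)-m(Q^q-Q^p)(Y)+\theta\big(W^{\pi,j}(Y')-W^{\pi,j}(Y)\big).
\]
Fix $(t,\omega)$ and suppose that $(\pi,j)$ attains the maximum $V$.

Maximality in $j$ gives $Y^{i_\ell j}-Y^{i_\ell l}\ge Y^{i_0j}-Y^{i_0l}$ for all $l$. Hence $Q^q(Y)\ge Q^p(Y)$.

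Since the costs are non-negative, erasing the loops of a sequence does not decrease its gain. So every sequence with $h$ steps has gain at most $\sqrt h\,V$. Apply this to $\pi$ without its first step, and to $\pi$ extended by an arbitrary step. We obtain
\[
P^p(Y)\ge(\sqrt\ell-\sqrt{\ell-1})V,\qquad P^q(Y)\le(\sqrt{\ell+1}-\sqrt\ell)V .
\]
Therefore $b^{\pi,j}/\sqrt\ell\le G-cnV+\theta(V'-V)$, where
\[
c=\min_{1\le\ell\le\Lambda}\big(2\sqrt\ell-\sqrt{\ell-1}-\sqrt{\ell+1}\big)/\sqrt\ell>0 .
\]
When the maximum is attained by the zero process, the same bound holds because $G+\theta V'\ge0$. Lemma \ref{max} gives the first assertion.

It follows that $V^2\in\Sub(2V(G-cnV+\theta(V'-V)))$, with $V_T=0$. We obtain (\ref{penest}) from $2VG\le cnV^2+G^2/(cn)$ and $2V(V'-V)\le V'^2-V^2$.
\end{proof}

\begin{propo}\label{apriori}
(i) There is $C$, depending only on $T$, $C_f$ and $\Lambda$, such that for all $n,m$,
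\[
\|Y^{n,m}\|_{\cS^2}+\|Z^{n,m}\|_0+\|nP(Y^{n,m})\|_0+\|mQ(Y^{n,m})\|_0\le C\big(\|\xi\|_{L^2}+\|f(\cdot,0,0)\|_0+\|a\|_0\big).
\]
(ii) If the generator is frozen, there is $\rho\in\cH^2$ such that $n|P(Y^{n,m})|_\infty+m|Q(Y^{n,m})|_\infty\le\rho$ a.e., for all $n,m$.

\noindent(iii) Suppose that $n_r,m_r\to\infty$ and that $Y^{n_r,m_r}$ converges in $\cH^2$. Then $(Y^{n_r,m_r},Z^{n_r,m_r})$ converges in $\cS^2\times\cH^2$ to a solution of (\ref{R}) for which $K^\pm$ have densities in $\cH^2$.
\end{propo}
\begin{proof}
(i) Drop the indices and put $R=f(\cdot,Y,Z)+\Pi^{n,m}(Y)$. By (\ref{penest}) with $\theta=0$, the squared norms of $nP(Y)$, $mQ(Y)$ and $R$ are at most
\[
C_1\big(\|f(\cdot,0,0)\|_\beta^2+\|a\|_\beta^2+\|Y\|_\beta^2+\|Z\|_\beta^2\big),
\]
where $C_1$ does not depend on $\beta,n,m$. In (\ref{energy}), use $2\|Y\|_\beta\|R\|_\beta\le\frac\beta2\|Y\|_\beta^2+\frac2\beta\|R\|_\beta^2$ and take $\beta$ large. This gives the bounds in $\cH^2$. The bound in $\cS^2$ follows from Doob's inequality.

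(ii) Extend $G$ by $0$ after $T$ and let $G^*_t=\sup_{h>0}h^{-1}\int_t^{t+h}G_sds$. By Lemma \ref{penalty} with $\theta=0$,
\[
cnV_t\le\E\Big[\int_t^Tcn\,e^{-cn(s-t)}G_s\,ds\,\Big|\,\cF_t\Big]\le\E[G^*_t\,|\,\cF_t].
\]
The Hardy--Littlewood maximal inequality gives $\E\int_0^T(G^*_t)^2dt<\infty$. Take for $\rho$ the optional projection of $2G^*/c$.

(iii) Write $Y^r$ for $Y^{n_r,m_r}$. By (i) and (\ref{bdg}), applied to differences, the sequence converges in $\cS^2\times\cH^2$ to some $(Y,Z)$. By (i), right continuity and (H3), $Y_t\in D_t$ for all $t$. Along a subsequence, $n_rP(Y^r)$ and $m_rQ(Y^r)$ converge weakly in $\cH^2$ to some $k^+,k^-\ge0$. The first line of (\ref{R}) holds with $K^\pm=\int k^\pm ds$. The identity $\E\int(Y^{r,p}-L^p(Y^r))^+\,n_rP^p(Y^r)\,dt=0$ passes to the limit, because the first factor converges strongly. This gives the condition on $K^+$. The one on $K^-$ follows by symmetry.
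\end{proof}

\subsection{A finite-dimensional comparison}

Fix $(t,\omega)$ and $\alpha\in(0,1)$, and omit $t$. Let $y\in D$ and let $S\subset\G$ be non-empty. For $p\in S$, define $H^{\alpha,p}_S(y,w)$ by (\ref{H}) with $\cE^\pm(y,p)\cap S$ in place of $\cE^\pm(y,p)$. We say that $S$ is \emph{$(\pm)$-closed} for $y$ if $\cE^\pm(y,p)\subset S$ for all $p\in S$. We call the pair $(y,\kappa)$
\begin{itemize}
\item \emph{sub-balanced} if $\max_{p\in S}(H^{\alpha,p}_S(y,w)-\kappa^p)\ge0$ for every $(+)$-closed $S$ and every $w$;
\item \emph{super-balanced} if $\min_{p\in S}(H^{\alpha,p}_S(y,w)-\kappa^p)\le0$ for every $(-)$-closed $S$ and every $w$.
\end{itemize}

\begin{lem}\label{cell}
(i) If $(y,\kappa)$ is sub-balanced and $(y',\kappa')$ is super-balanced, then $(y,\kappa)\lhd(y',\kappa')$.

(ii) If $(y,\kappa)$ is both sub-balanced and super-balanced, then $\kappa=H^\alpha(y,w)$ for some $w$.
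\end{lem}
\begin{proof}
(i) Let $S=\argmax(y-y')$. If $p\in S$ and $q\in\cE^+(y,p)$, then $y^q-y^p\ge y'^q-y'^p$ because $y'\in D$, so $q\in S$. Thus $S$ is $(+)$-closed for $y$. In the same way it is $(-)$-closed for $y'$. As $y-y'$ is constant on $S$, the maps $H^\alpha_S(y,\cdot)$ and $H^\alpha_S(y',\cdot)$ coincide. Call this map $H:\R^S\to\R^S$.

We have
\[
w^p+H^p(w)=\alpha\max_{q\in\cE^+(y,p)}w^q+(1-\alpha)\min_{q\in\cE^-(y',p)}w^q,
\]
so $w\mapsto w+H(w)$ is non-expansive for $|\cdot|_\infty$. For $\eps>0$, let $w_\eps$ be the fixed point of the contraction $w\mapsto(w+H(w)-\kappa)/(1+\eps)$ of $\R^S$. Then
\[
H(w_\eps)=\kappa+\eps w_\eps\ \text{ on }S,\qquad|\eps w_\eps|_\infty\le|\kappa|_\infty .
\]
Along a sequence $\eps\to0$, $\eps w_\eps$ converges to some $\chi\in\R^S$. By positive homogeneity, $H(\chi)=0$.

Let $S_1=\argmin\chi$ and $p\in S_1$. The second maximum in $H^p(\chi)$ is zero. Since $\alpha>0$, so is the first. Hence $S_1$ is $(+)$-closed for $y$. For small $\eps$ we have $w^q_\eps>w^p_\eps$ for all $q\in S\setminus S_1$, and therefore
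\[
H^{\alpha,p}_{S_1}(y,w_\eps)=H^p(w_\eps)=\kappa^p+\eps w^p_\eps .
\]
As $(y,\kappa)$ is sub-balanced, $\max_{p\in S_1}\eps w^p_\eps\ge0$. In the limit, $\min\chi\ge0$.

Symmetrically, $S_2=\argmax\chi$ is $(-)$-closed for $y'$, and $\min_{p\in S_2}(\kappa^p+\eps w_\eps^p-\kappa'^p)\le0$ for small $\eps$. We conclude that
\begin{equation}\label{chi}
0\le\min\chi\le\max\chi\le\max_{p\in S}\,(\kappa'^p-\kappa^p).
\end{equation}

(ii) Take $(y',\kappa')=(y,\kappa)$. Then $S=\G$, and (\ref{chi}) gives $\chi=0$, so that $H(w_\eps)\to\kappa$. The map $H$ is linear on each cone obtained by fixing an ordering of the coordinates. Its range is thus a finite union of polyhedral cones, which is closed.
\end{proof}

\subsection{Convergence for a frozen generator}

\begin{propo}\label{frozen}
Assume that the generator is a process $F\in\cH^2$. Let $n_r,m_r\to\infty$ with $\alpha_r:=n_r/(n_r+m_r)\to\alpha\in(0,1)$. Then $Y^r:=Y^{n_r,m_r}$ converges in $\cH^2$ to an $\alpha$-balanced solution of (\ref{R}).
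\end{propo}
\begin{proof}
Put $\lambda_r=n_r+m_r$ and $\kappa^r=\Pi^{n_r,m_r}(Y^r)$. Let $\rho$ be given by Proposition \ref{apriori}(ii).

\medskip\noindent{\bf Step 1}: \emph{The upper limit is a semimartingale.} Each $Y^{r,p}$ belongs to $\Sub(F^p+\rho)$. All of them are dominated by the square integrable martingale with terminal value $|\xi|+\int_0^T(|F_s|+\rho_s)ds$. By Fatou's lemma, $\limsup_rY^{r,p}+\int_0^\cdot(F^p+\rho)ds$ is a submartingale, possibly with irregular paths. Its expectation is monotone, hence right continuous outside a countable set $\mathcal T\subset[0,T)$. Taking right limits along the rationals, we obtain $\overline Y\in\cS^2$ such that $\overline Y^p\in\Sub(F^p+\rho)$ and
\[
\overline Y^p_t=\limsup_rY^{r,p}_t\quad\text{a.s., for every }t\notin\mathcal T .
\]
In particular $\overline Y_T=\xi$. By the Doob--Meyer and Lebesgue decompositions,
\begin{equation}\label{dm}
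\overline Y^p+\int_0^\cdot(F^p_s+\overline\kappa^p_s)ds-A^p\quad\text{is a martingale},
\end{equation}
where $\overline\kappa$ is $dt\otimes d\PP$-integrable and $A^p$ is predictable, integrable and non-decreasing, with $dA^p$ singular with respect to $dt$. Put $A=\sum_pA^p$.

The set $D_t$ is defined by inequalities of the form $y^q\le y^p+g(t)$. The process $Y^r$ satisfies them up to $\rho/(n_r\wedge m_r)$, and they pass to the upper limit. Hence $\overline Y_t\in D_t$ a.e.

\medskip\noindent{\bf Step 2}: \emph{The pair $(\overline Y_t,\overline\kappa_t)$ is sub-balanced a.e.} Fix a non-empty $S\subset\G$ and $w\in\mathbb Q^\G$. For integers $R\le R'$ let
\[
X^{R,R'}=\max_{R\le r\le R'}\ \max_{p\in S}\ \big(Y^{r,p}-\overline Y^p-w^p/\lambda_r\big).
\]
For $t\notin\mathcal T$ we have $\lim_R\lim_{R'}X^{R,R'}_t=0$ a.s. By (\ref{dm}), $Y^{r,p}-\overline Y^p+A\in\Sub(\kappa^{r,p}-\overline\kappa^p)$. By Lemma \ref{max}, $X^{R,R'}+A\in\Sub(b^{R,R'})$, where $b^{R,R'}_t=\kappa^{r,p}_t-\overline\kappa^p_t$ for some pair $(r,p)$ which attains the maximum at $(t,\omega)$.

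Let $b=\limsup_R\limsup_{R'}b^{R,R'}$. Since $|b^{R,R'}|\le\rho+|\overline\kappa|$, dominated convergence and Fatou's lemma give
\[
\E\Big[A_t-A_s+\int_s^tb_u\,du\,\Big|\,\cF_s\Big]\ge0
\]
for $s<t$ outside $\mathcal T$, and then for all $s<t$ by right continuity. A predictable submartingale of finite variation is non-decreasing. As $dA$ is singular, it follows that $b\ge0$ a.e.

Now fix $(t,\omega)$ such that $\overline Y_t=\limsup_rY^r_t\in D_t$ and $S$ is $(+)$-closed for $\overline Y_t$, and omit $t$. Choose $\eps>0$ such that $\overline Y^{kj}-\overline Y^{ij}-\ug_{ik}\le-3\eps$ for every inactive switch of the maximizer. For $R$ large, and then $R'$ large,
\[
X^{R,R'}>-\eps,\qquad |w|_\infty/\lambda_r<\eps\quad\text{and}\quad Y^{r,q}<\overline Y^q+\eps\quad(r\ge R,\ q\in\G).
\]
Let $(r,p)$ attain the maximum. Then $Y^{r,p}>\overline Y^p-2\eps$, so the switches which are inactive for $\overline Y$ give negative terms in $P^p(Y^r)$. Moreover, by maximality,
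\[
Y^{r,q}-Y^{r,p}\le\overline Y^q-\overline Y^p+(w^q-w^p)/\lambda_r\qquad(q\in S).
\]
Since $\cE^+(\overline Y,p)\subset S$, we deduce
\[
\lambda_rP^p(Y^r)\le\max_{q\in\cE^+(\overline Y,p)}(w^q-w^p),\qquad
\lambda_rQ^p(Y^r)\ge\max_{q\in\cE^-(\overline Y,p)\cap S}(w^p-w^q).
\]
Thus $\kappa^{r,p}\le H_S^{\alpha_r,p}(\overline Y,w)$. Letting $R'$ and then $R$ tend to infinity, we obtain
\[
0\le b\le\max_{p\in S}\big(H^{\alpha,p}_S(\overline Y,w)-\overline\kappa^p\big)
\]
a.e. on the set where $S$ is $(+)$-closed. There are countably many pairs $(S,w)$, and $H^\alpha_S$ is continuous in $w$. The claim follows.

\medskip\noindent{\bf Step 3}: \emph{Comparison.} By symmetry, $\liminf_rY^r$ has a regularization $\underline Y\in\cS^2$ with $\underline Y_T=\xi$, such that $\underline Y^p+\int(F^p+\underline\kappa^p)ds+A'^p$ is a martingale. Here $A'^p$ is predictable, non-decreasing and singular, and $(\underline Y,\underline\kappa)$ is super-balanced a.e. Then
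\[
\overline Y^p-\underline Y^p\in\Sub(\overline\kappa^p-\underline\kappa^p).
\]
By Lemmas \ref{cell}(i) and \ref{max}, $\max_p(\overline Y^p-\underline Y^p)$ is a submartingale. It vanishes at $T$, so $\overline Y\le\underline Y$. Hence $Y^r$ converges a.e., and in $\cH^2$ by domination.

By Proposition \ref{apriori}(iii), the limit solves (\ref{R}) and $K^+-K^-$ has a density $\kappa\in\cH^2$. Uniqueness of the canonical decomposition gives $\kappa=\overline\kappa=\underline\kappa$ a.e. By Lemma \ref{cell}(ii), the solution is $\alpha$-balanced.
\end{proof}

\subsection{General generators}

Inequality (\ref{bdg}) controls differences of $Z$ only by the square root of differences of $Y$. This is too weak for a Picard iteration which is uniform in $(n,m)$, so we use a damped one.

\begin{propo}\label{transfer}
Let $n_r,m_r\to\infty$. Suppose that $Y^{n_r,m_r}$ converges in $\cH^2$ whenever the data $(f,\ug,\og,\xi)$ are replaced by $(F,e^{-\theta t}\ug,e^{-\theta t}\og,e^{-\theta T}\xi)$, with $F\in\cH^2$ and $\theta\ge0$. Then it converges in $\cH^2$ for the original data.
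\end{propo}
\begin{proof}
Write $Y^r$ and $\Pi^r$ for $Y^{n_r,m_r}$ and $\Pi^{n_r,m_r}$. Fix an integer $\theta\ge1$. Starting from $(Y^{(0)},Z^{(0)})=(0,0)$, put $F^{(k)}=f(\cdot,Y^{(k)},Z^{(k)})$ and define, for $k\ge1$,
\[
-dY^{(k)}=\big(F^{(k-1)}+\theta(Y^{(k-1)}-Y^{(k)})+\Pi^r(Y^{(k)})\big)dt-Z^{(k)}dM,\qquad Y^{(k)}_T=\xi .
\]
These processes depend on $r$ and $\theta$. Put $R^{(k)}=F^{(k-1)}+\Pi^r(Y^{(k)})$ and $D^{(k)}=Y^{(k)}-Y^{(k-1)}$. Below, the constants do not depend on $r$, $\theta$ or $J$.

\medskip\noindent{\bf Step 1}: \emph{For fixed $\theta$ and $k$, $(Y^{(k)},Z^{(k)})$ converges in $\cH^2\times\cH^2$ as $r\to\infty$.} We argue by induction. The process $e^{-\theta t}Y^{(k)}$ solves the penalized system with discounted costs and terminal value, and with the frozen generator $e^{-\theta t}(F^{(k-1)}+\theta Y^{(k-1)})$. This generator converges in $\cH^2$. By Lemma \ref{stab}(i), replacing it by its limit changes the solution by a quantity which tends to $0$. So $Y^{(k)}$ converges by hypothesis. Then $Z^{(k)}$ converges by Proposition \ref{apriori}(i) and (\ref{bdg}).

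\medskip\noindent{\bf Step 2}: \emph{Successive iterates are close on average.} Sum (\ref{penest}) and its symmetric version over $k=1,\dots,J$. The terms in $\theta$ telescope, and $V(Y^{(0)})=0$. We get
\[
\sum_{k=1}^J\|R^{(k)}\|_\beta^2\le C_1\Big(J\|f(\cdot,0,0)\|_\beta^2+J\|a\|_\beta^2+\sum_{k=1}^J\big(\|Y^{(k)}\|_\beta^2+\|Z^{(k)}\|_\beta^2\big)\Big),
\]
with $C_1$ independent of $\beta$. Sum (\ref{energy}) in the same way, and fix $\beta\ge\beta_0$ large as in the proof of Proposition \ref{apriori}(i). Then, for all $J\ge1$,
\begin{equation}\label{sum1}
\sum_{k=1}^J\Big(\|Y^{(k)}\|_\beta^2+\|Z^{(k)}\|_\beta^2+\|R^{(k)}\|_\beta^2+\theta\|D^{(k)}\|_\beta^2\Big)\le CJ .
\end{equation}
For $k\ge2$ we have $D^{(k)}_T=0$ and
\[
-dD^{(k)}=\big(R^{(k)}-R^{(k-1)}+\theta(D^{(k-1)}-D^{(k)})\big)dt-(Z^{(k)}-Z^{(k-1)})dM .
\]
Summing (\ref{energy}) for these equations gives
\[
\sum_{k=2}^J\|Z^{(k)}-Z^{(k-1)}\|_\beta^2\le\theta\|D^{(1)}\|_\beta^2+2\sum_{k=2}^J\|D^{(k)}\|_\beta\|R^{(k)}-R^{(k-1)}\|_\beta .
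\]
By (\ref{sum1}) with $J=1$, the quantities $\theta\|D^{(1)}\|_\beta^2$ and $\|Z^{(1)}\|^2_\beta$ are bounded. The Cauchy--Schwarz inequality, (\ref{sum1}) and (H1) now yield
\begin{equation}\label{sum2}
\sum_{k=1}^J\|F^{(k)}-F^{(k-1)}\|_\beta^2\le C(1+J\theta^{-1/2}).
\end{equation}

\noindent{\bf Step 3}: \emph{Ces\`aro means.} Put $\delta^{(k)}=|Y^{(k)}-Y^r|_\infty$. Apply Lemma \ref{stab}(i) to $Y^{(k)}$ and $Y^r$, with $e=F^{(k-1)}-F^{(k)}+\theta(Y^{(k-1)}-Y^{(k)})$. We can take
\[
\eta=(\delta^{(k)})^2+|F^{(k)}-F^{(k-1)}|^2+\theta\big((\delta^{(k-1)})^2-(\delta^{(k)})^2\big).
\]
Summing over $k$ and using (\ref{sum2}), we find
\[
\sum_{k=1}^J\|\delta^{(k)}\|_\beta^2\le\theta\|Y^r\|_\beta^2+C(1+J\theta^{-1/2}).
\]
Choose $J=\theta^2$. By convexity and Proposition \ref{apriori}(i),
\[
\sup_r\Big\|Y^r-\frac1J\sum_{k=1}^JY^{(k)}\Big\|_\beta^2\le C\theta^{-1/2}.
\]
For fixed $\theta$, the mean converges as $r\to\infty$ by Step 1. Since $\theta$ is arbitrary, $(Y^r)$ is a Cauchy sequence in $\cH^2$.
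\end{proof}

We can now prove our main theorem.

\begin{thm}\label{main}
Assume (H1)--(H3) and let $\alpha\in(0,1)$. System (\ref{R}) has a unique $\alpha$-balanced solution $(Y^\alpha,Z^\alpha)$. If $n_r,m_r\to\infty$ and $n_r/(n_r+m_r)\to\alpha$, then
\[
\E\Big[\sup_{t\le T}|Y^{n_r,m_r}_t-Y^\alpha_t|^2+\int_0^T|Z^{n_r,m_r}_t-Z^\alpha_t|^2dt\Big]\longrightarrow0 .
\]
\end{thm}
\begin{proof}
Discounting preserves (H2) and (H3). By Propositions \ref{frozen}, \ref{transfer} and \ref{apriori}(iii), the sequence $(Y^r,Z^r)=(Y^{n_r,m_r},Z^{n_r,m_r})$ converges in $\cS^2\times\cH^2$ to a solution $(Y,Z)$ of (\ref{R}). Then $f(\cdot,Y^r,Z^r)$ converges in $\cH^2$ to $F=f(\cdot,Y,Z)$. By Lemma \ref{stab}(i), the scheme with frozen generator $F$ also converges to $Y$. So $Y$ is $\alpha$-balanced by Proposition \ref{frozen}. Uniqueness is Corollary \ref{uniq}.
\end{proof}

\section{Extremal solutions and cluster points of the scheme}

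\begin{lem}\label{ac}
Assume (H4). For every solution of (\ref{R}), $K^+-K^-=\int_0^\cdot\kappa_sds$ with $\kappa\in\cH^2$. Moreover, a.e., $\kappa^p>0$ implies $\cE^+(Y,p)\ne\{p\}$, and $\kappa^p<0$ implies $\cE^-(Y,p)\ne\{p\}$.
\end{lem}
\begin{proof}
Put $K=K^+-K^-$ and $G=2|f(\cdot,Y,Z)|_\infty+a$. Let $k^p$ and $\tau$ be the densities of $dK^p$ and $dt$ with respect to the non-atomic measure $d\Theta=dt+\sum_p(dK^{+,p}+dK^{-,p})$.

Consider a switch $p\to q$ of the maximizer, with cost $g$, and apply (\ref{tanaka}) to $R=Y^p-Y^q+g$. The predictable finite variation part of that integral is also non-decreasing. Hence $k^p\le k^q+G\tau$ holds $d\Theta$-a.e. on the set where the switch is active.

By the last line of (\ref{R}), $d\Theta$-a.e., the maximizer has a non-trivial active switch from each $p$ with $k^p>0$. Follow such switches as long as the density is positive. A loop of active switches of the maximizer has total cost zero, so by (H4) no mode is visited twice. We thus reach a mode $q$ with $k^q\le0$ in fewer than $\Lambda$ steps, and $k^p\le\Lambda G\tau$. By symmetry, $|dK^p|\le\Lambda G\,dt$. The last assertion follows from the last line of (\ref{R}).
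\end{proof}

\begin{thm}\label{ends}
Assume (H1)--(H4).

(i) There are solutions $(Y^0,Z^0)$ and $(Y^1,Z^1)$ of (\ref{R}) such that the convergence in Theorem \ref{main} also holds for $\alpha=0$ and $\alpha=1$. The map $\alpha\mapsto(Y^\alpha,Z^\alpha)$ is continuous from $[0,1]$ to $\cS^2\times\cH^2$. Its range is the set of cluster points of $(Y^{n,m},Z^{n,m})$ as $n,m\to\infty$.

(ii) Assume also (H5). Then $Y^\alpha$ is non-decreasing in $\alpha$, every solution $Y$ of (\ref{R}) satisfies $Y^0\le Y\le Y^1$, and in $\cH^2$,
\[
Y^0=\lim_n\lim_mY^{n,m},\qquad Y^1=\lim_m\lim_nY^{n,m}.
\]
\end{thm}
\begin{proof}
{\bf Step 1}: \emph{Assume (H5).} By Lemma \ref{stab}(ii), $Y^{n,m}$ is non-decreasing in $n$ and non-increasing in $m$. So $Y^\alpha$ is non-decreasing on $(0,1)$. By Proposition \ref{apriori}(i), the monotone limits $Y^{\infty,m}=\lim_nY^{n,m}$ and $Y^1=\lim_mY^{\infty,m}$ exist in $\cH^2$, and $Y^\alpha\le Y^1$. A diagonal sequence converges to $Y^1$, which is therefore a solution by Proposition \ref{apriori}(iii).

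Let $Y$ be any solution, with $\kappa$ as in Lemma \ref{ac}. Let $\ell_t(p)$ be the maximal length of a chain of non-trivial active switches of the maximizer starting from $p$. By (H4), $\ell_t(p)\le\Lambda$. For $\alpha\in(0,1)$, put $w^p=-\ell(p)|\kappa|_\infty/\alpha$. The function $\ell$ drops by at least $1$ along each such switch. By Lemma \ref{ac}, the first term of $H^{\alpha,p}(Y,w)$ is therefore at least $\kappa^p$. Hence
\[
e^p:=\kappa^p-H^{\alpha,p}(Y,w)\le\Lambda|\kappa|_\infty(1-\alpha)/\alpha .
\]
By (\ref{acc}) and Lemma \ref{stab}(ii),
\[
\|(Y-Y^\alpha)^+\|_0\le C\|\kappa\|_0\,(1-\alpha)/\alpha .
\]
Letting $\alpha\uparrow1$ gives $Y\le Y^1$. Taking $Y=Y^1$ shows that $Y^\alpha\to Y^1$ in $\cH^2$.

Now let $n_r,m_r\to\infty$ with $m_r/n_r\to0$. For fixed $\alpha<1$ and $m$, and for large $r$,
\[
Y^{\alpha m_r/(1-\alpha),\,m_r}\le Y^{n_r,m_r}\le Y^{\infty,m}.
\]
The left side tends to $Y^\alpha$. Letting $\alpha\uparrow1$ and $m\to\infty$, we see that $Y^{n_r,m_r}\to Y^1$ in $\cH^2$. The case $\alpha=0$ is symmetric. This proves (ii), and convergence at the endpoints under (H5).

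\medskip\noindent{\bf Step 2}: \emph{The general case.} Frozen generators satisfy (H5), and discounting preserves (H4). By Step 1 and Propositions \ref{transfer} and \ref{apriori}(iii), the scheme converges in $\cS^2\times\cH^2$ to a solution along every sequence $n_r,m_r\to\infty$ with $n_r/(n_r+m_r)\to1$. Interlacing two sequences shows that the limit does not depend on the sequence. The same holds at $0$.

If $\alpha_r\to\alpha$ in $[0,1]$, choose $n_r,m_r\ge r$ such that $n_r/(n_r+m_r)$ is within $1/r$ of $\alpha_r$ and $(Y^{n_r,m_r},Z^{n_r,m_r})$ is within $1/r$ of $(Y^{\alpha_r},Z^{\alpha_r})$. This sequence converges to $(Y^\alpha,Z^\alpha)$, which proves continuity. The description of the cluster points follows from the compactness of $[0,1]$.
\end{proof}

The next consequence explains why the balance condition does not appear under the non free loop property.

\begin{cor}
Assume (H1)--(H4). Assume that a.e., along every loop in $\G$ without repeated modes, the total costs of the two players are different. Then every solution of (\ref{R}) is $\alpha$-balanced for all $\alpha\in(0,1)$. Hence the solution is unique, and $Y^{n,m}$ converges to it as $n,m\to\infty$.
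\end{cor}
\begin{proof}
Along a loop of active switches, the total costs of the two players are equal. So the graph of non-trivial active switches is a.e. acyclic, and we can choose the numbers $w^p$ one at a time, each after those of its successors. As a function of $w^p$, $H^{\alpha,p}(Y,w)$ is continuous and takes the value $0$. It is unbounded above if $\cE^+(Y,p)\neq\{p\}$, and unbounded below if $\cE^-(Y,p)\ne\{p\}$. By Lemma \ref{ac}, it takes the value $\kappa^p$.
\end{proof}

\section{The switching game and the non-local variational inequalities}

\subsection{The parameter $\alpha$ as a relative speed}

Let the generator be a process $F\in\cH^2$. Let $N^1,N^2$ be Poisson processes with rates $n,m$, independent of each other and of $\cF_T$. The maximizer may switch at the jumps of $N^1$, and the minimizer at those of $N^2$. A strategy selects the new mode as a predictable function of the past of the noise, the clocks and the modes of both players. The clocks have finitely many jumps and no common one. So two strategies and an initial mode $p$ determine a mode process $(I,J)$, and the payoff
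\[
\mathcal J=\E\Big[\xi^{I_TJ_T}+\int_0^TF_t^{I_tJ_t}dt-\int_0^T\ug_{I_{t-}I_t}(t)\,dN^1_t+\int_0^T\og_{J_{t-}J_t}(t)\,dN^2_t\Big].
\]

\begin{propo}\label{game}
Under (H2) and (H3), this game has a saddle point and its value is $Y^{n,m,p}_0$. The value tends to $Y^{\alpha,p}_0$ when $n,m\to\infty$ and $n/(n+m)\to\alpha\in(0,1)$.
\end{propo}
\begin{proof}
Write $Y=Y^{n,m}$. Let $k_t$ and $l_t$ be the modes which the players would select if their clocks jumped at time $t$. Apply It\^o's formula to $Y_t^{I_tJ_t}$ and compensate the clocks. This gives
\begin{align*}
\mathcal J-Y^p_0={}&n\,\E\int_0^T\big(Y^{kJ}-Y^{IJ}-\ug_{Ik}-P^{IJ}(Y)\big)_t\,dt\\
&+m\,\E\int_0^T\big(Y^{Il}-Y^{IJ}+\og_{Jl}+Q^{IJ}(Y)\big)_t\,dt .
\end{align*}
The first integrand is non-positive. It vanishes a.e. if the maximizer selects a mode which attains the maximum defining $P$, evaluated at the left limits. The second is non-negative and vanishes for the corresponding choice of the minimizer. These two strategies form a saddle point. The last assertion follows from Theorem \ref{main}.
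\end{proof}

\subsection{Viscosity solutions}

We now consider the Markovian framework of \cite{HZ}. Let $X=X^{t,x}$ solve
\[
dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s+\int_E\psi(X_{s-},e)\hat N(ds,de),\qquad X_t=x\in\R^{d_0}.
\]
We make the following assumptions.
\begin{itemize}
\item The functions $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The functions $\psi$ and $\gamma^p$, $p\in\G$, are measurable in $(x,e)$, bounded by $C(1\wedge|e|)$, and Lipschitz in $x$ with constant $C(1\wedge|e|)$.
\item The generator is $f^p(s,y,z)=\mathfrak f^p\big(s,X_{s-},y,z^B,\int_Ez^N(e)\gamma^p(X_{s-},e)\nu(de)\big)$. Here $\mathfrak f^p$ is continuous and uniformly Lipschitz in its last three arguments, and $\mathfrak f^p(t,x,0,0,0)$ has polynomial growth.
\item The costs are non-negative $\mathcal C^{1,2}$ functions of $(s,X_s)$, with $\ug_{ii}=\og_{jj}=0$. They and their derivatives have polynomial growth.
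\item $\xi=h(X_T)$, where $h$ is continuous, has polynomial growth and satisfies $L(h)\le h\le U(h)$ at time $T$.
\end{itemize}
Then (H1)--(H3) hold on $[t,T]$, and $Y^{n,m}_s=v^{n,m}(s,X_s)$ for a deterministic Borel function $v^{n,m}$ (see \cite{BBP}). Let $\cL$ be the generator of $X$. For $\phi\in\mathcal C^{1,2}$ put
\[
\mathcal G^p[\phi](t,x,y)=-\partial_t\phi-\cL\phi-\mathfrak f^p\Big(t,x,y,\sigma^\top D_x\phi,\int_E\big(\phi(t,x+\psi(x,e))-\phi(t,x)\big)\gamma^p(x,e)\nu(de)\Big).
\]
The min-max and max-min systems, with terminal condition $h$, are
\begin{align}
\min\big\{v^p-L^p(v),\ \max\{v^p-U^p(v),\ \mathcal G^p[v^p](t,x,v)\}\big\}&=0,\label{minmax}\\
\max\big\{v^p-U^p(v),\ \min\{v^p-L^p(v),\ \mathcal G^p[v^p](t,x,v)\}\big\}&=0.\label{maxmin}
\end{align}
As in \cite{HZ}, $v$ is a viscosity solution if its upper semicontinuous envelope $v^*$ is a subsolution and its lower envelope $v_*$ is a supersolution. This includes the terminal inequalities. The test functions $\phi$ touch the $p$-th component globally and replace it in $\mathcal G^p[\cdot]$.

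\begin{thm}\label{pde}
Under the assumptions of this subsection, let $\alpha\in(0,1)$. When $n,m\to\infty$ and $n/(n+m)\to\alpha$, the functions $v^{n,m}$ converge at every point to a function $v^\alpha$ of polynomial growth, and $Y^\alpha_s=v^\alpha(s,X_s)$. Assume moreover that $\gamma^p\ge0$ and that $\mathfrak f^p$ is non-decreasing in $y^q$, $q\ne p$, and in its last argument. Then $v^\alpha$ is a viscosity solution of both (\ref{minmax}) and (\ref{maxmin}).
\end{thm}
\begin{proof}
The first assertion follows from Theorem \ref{main} and Proposition \ref{apriori}(i). The latter also gives $|v^\alpha(t,x)-\E h(X^{t,x}_T)|\le C(1+|x|^C)\sqrt{T-t}$, so both envelopes equal $h$ at time $T$.

By symmetry it suffices to treat $u=(v^\alpha)^*$. The inequalities $L(v^\alpha)\le v^\alpha\le U(v^\alpha)$ pass to $u$. For both systems we must therefore exclude the following situation: $\phi\ge u^p$, with equality at a point $(t_0,x_0)$, $0<t_0<T$, at which $u^p>L^p(u)$ and $\mathcal G^p[\phi](t_0,x_0,u(t_0,x_0))>0$.

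In that situation, continuity, monotonicity and the upper semicontinuity of $u$ give $\eps>0$ and an open neighborhood $O$ of $(t_0,x_0)$, relatively compact in $(0,T)\times\R^{d_0}$, such that
\[
y^p>L^p(t,x,y)\quad\text{and}\quad\mathcal G^p[\phi](t,x,y)\ge\eps
\]
whenever $(t,x)\in O$, $y\le u(t,x)$ and $y^p\ge\phi(t,x)-\eps$.

Take $(t_r,x_r)\to(t_0,x_0)$ with $v^{\alpha,p}(t_r,x_r)\to u^p(t_0,x_0)$, and start $X$ at $(t_r,x_r)$. For a constant $\eta\in(0,\eps)$, let $\Delta_s=\eta+Y^{\alpha,p}_s-\phi(s,X_s)\le\eta$. Let $\tau$ be the first time at which $(s,X_s)\notin O$ or $\Delta_s\le\eta/2$. Before $\tau$ we have $\kappa^p\le0$ a.e. The computation of Lemma \ref{stab}(ii), applied to $Y^{\alpha,p}$ and $\phi(s,X_s)-\eta$, shows that $(\Delta^+)^2\in\Sub(C\Delta^2-2\eps\Delta)$ on $[t_r,\tau]$. Choose $\eta$ with $C\eta\le\eps$. Then, for large $r$,
\[
\Delta_{t_r}^2+\tfrac12\eps\eta\,\E[\tau-t_r]\le\E[(\Delta_\tau^+)^2]\le\eta^2-\tfrac34\eta^2\,\PP(\Delta_\tau\le\eta/2).
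\]
Since $\Delta_{t_r}\to\eta$, both $\E[\tau-t_r]$ and $\PP(\Delta_\tau\le\eta/2)$ tend to $0$. So the time which $(s,X_s)$ needs to leave $O$ tends to $0$ in probability. This contradicts the estimate $\E\sup_{t_r\le s\le t_r+\delta}|X_s-x_r|^2\le C\delta$.
\end{proof}

The function $v^\alpha$ need not be continuous. In Example \ref{ex}, let $X$ be constant in time, $\ug=2$ and $\og=2+\sin x$. By (\ref{three}),
\[
v^{\alpha,11}(t,x)=(T-t)\big(\mathbf 1_{\{\sin x>0\}}+\alpha\mathbf 1_{\{\sin x=0\}}\big).
\]

\section{Appendix: Divergence of the scheme for continuous costs}

Assumption (H2) cannot be replaced by continuity of the costs in Theorem \ref{main}.

\begin{propo}\label{counter}
Let $A^1=A^2=\{1,2\}$, $T=1$ and $f=0$. There are deterministic, continuous and positive switching costs, and a compatible terminal value, such that
\[
\liminf_{n\to\infty}Y_0^{n,n,11}=0\qquad\text{and}\qquad\limsup_{n\to\infty}Y_0^{n,n,11}=1 .
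\]
\end{propo}
\begin{proof}
Let $\mathcal K$ be the ternary Cantor set, $\mathfrak c$ the Cantor function, $\varrho(s)=\operatorname{dist}(s,\mathcal K)$ and $\gamma=\log2/\log3>1/2$. Recall that $\mathfrak c$ is $\gamma$-H\"older and that the set $\{\varrho\le\eps\}$ has measure at most $C\eps^{1-\gamma}$. Let $\mathcal X$ be the Banach space of continuous functions on $[0,1]$ which vanish on $\mathcal K$.

For $\delta\in\mathcal X$, in the reversed time $s=1-t$, put
\[
g=2-\mathfrak c,\qquad\ug=g+\delta^-,\qquad\og=g+\delta^+,\qquad\xi^{ij}=2\cdot\mathbf 1_{i\ne j}.
\]
As in (\ref{ode}), the scheme with $m=n$ reduces to
\[
u'=n(D-\ug)^+,\qquad(u+D)'=-n(D-\og)^+,\qquad u(0)=0,\quad D(0)=2 .
\]
The function $g$ is non-increasing and $D$ decreases only when $D>g$. So $D\ge g$, and $D'\le-n(D-g)$. It follows that
\begin{equation}\label{cantor}
0\le D(s)-g(s)\le\int_0^se^{-n(s-r)}d\mathfrak c(r)\le\min\big(Cn^{-\gamma},e^{-n\varrho(s)}\big).
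\end{equation}
The number $u_n(\delta):=u(1)=Y_0^{n,n,11}$ lies in $[0,1]$ and depends continuously on $\delta$.

Suppose that $\delta=\sqrt\varrho$ on $\{\varrho<\eps\}$ for some $\eps>0$. On this set, (\ref{cantor}) shows that $D>\og$ is possible only where $\varrho\le Cn^{-2\gamma}$. Hence
\[
n\int_0^1(D-\og)^+ds\le Cn^{1-\gamma}n^{-2\gamma(1-\gamma)}+ne^{-n\eps}\longrightarrow0 .
\]
Since $D(1)\to1$, we get $u_n(\delta)\to1$. In the same way, $u_n(\delta)\to0$ if $\delta=-\sqrt\varrho$ near $\mathcal K$.

Each of these two families of functions is dense in $\mathcal X$. Therefore, for every integer $k\ge1$, the open sets $\bigcup_{n\ge k}\{u_n>1-1/k\}$ and $\bigcup_{n\ge k}\{u_n<1/k\}$ are dense. By Baire's theorem, some $\delta$ belongs to all of them.
\end{proof}

\end{document}
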